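\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\EXP}{\mathbb{E}}
\newcommand{\PROB}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\tJ}{\widetilde J}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cT}{\mathcal{T}}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\numberwithin{equation}{section}

\title{The depth of local optima of the\\ Sherrington-Kirkpatrick Hamiltonian}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The depth of a local optimum is the energy barrier that separates it from the
configurations of lower energy. In the Sherrington-Kirkpatrick model with $n$
spins and standard normal couplings, we condition a fixed configuration to be
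locally optimal and find the sharp logarithmic asymptotics of the tail of its
depth, at every scale from the typical one, $n^{-1/2}$, up to $o(n^{3/2})$.
For $n^{2/5}\le D=o(n^{3/2})$ we also show that, with high probability, the
number of local optima of depth at least $D$ is
$\exp\{\alpha^*n-(c^*+o(1))\sqrt n\,(D\log(n^{3/2}/D))^{1/3}\}$,
with explicit constants $\alpha^*\approx0.199$ and $c^*\approx0.829$.
\end{abstract}

\section{Valleys of the Hamiltonian}

Take independent standard normal variables $W_{ij}=W_{ji}$, $1\le i<j\le n$,
and set $W_{ii}=0$. The Sherrington-Kirkpatrick Hamiltonian gives a
configuration $\sigma\in\{-1,+1\}^n$ the energy
\[
H(\sigma)=\sum_{i<j}\sigma_i\sigma_jW_{ij}~.
\]
Two configurations are \emph{neighbors} if they differ in one spin, and a
\emph{path} is a sequence of configurations in which consecutive terms are
neighbors. A configuration with no neighbor of lower energy is
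\emph{locally optimal}. Addario-Berry, Devroye, Lugosi, and Oliveira
\cite{ADLO} proved that the expected number of local optima is
$e^{\alpha^*n+o(n)}$ with $\alpha^*\approx0.199$, as predicted in
\cite{BM,TE}. They also showed that a configuration conditioned to be locally
optimal has energy close to $-(v^*/2)n^{3/2}$, where $v^*/2\approx0.506$.

This count does not distinguish a shallow dip from a real trap. The usual way
to tell them apart, for instance in the theory of simulated annealing
\cite{Haj}, is the \emph{depth}
\[
d(\sigma):=\min_{\gamma}\ \max_{\sigma'\in\gamma}\ \bigl(H(\sigma')-H(\sigma)\bigr)~,
\]
where $\gamma$ ranges over the paths from $\sigma$ to a configuration of
strictly lower energy. Global minima have infinite depth, and configurations
that are not locally optimal have depth zero. For $D>0$, let $N(D)$ be the
number of configurations of depth at least $D$.

In this paper we ask how many local optima have a given depth. Depth is
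defined by a minimum over all paths, so the orthant integral of \cite{ADLO}
does not compute it. Nevertheless its tail has explicit asymptotics, and the
constant $v^*$ reappears in them.

\subsection{Results}

Write $\varphi$ and $\Phi$ for the standard normal density and distribution
function. Let $\lambda$ be the maximizer of the strictly concave function
$\log(2\Phi(y))-y^2/2$, so that $\lambda=\varphi(\lambda)/\Phi(\lambda)$. The
maximum value is $\alpha^*$, and $\lambda=v^*/2$. We fix $\sigma$ and write
$\PROB_*$ for probability conditional on $\sigma$ being locally optimal. Thus
$\PROB_*\{d(\sigma)\ge D\}$ is $\EXP N(D)$ divided by the expected number of
local optima.

For $\kappa\ge1$, let $x=x(\kappa)\ge1$ be the unique solution of
\begin{equation}\label{eq:x}
\sum_{j=1}^{\lfloor\kappa\rfloor}\frac{j}{\max(j,x)^2}=\frac{\lfloor\kappa\rfloor}{\kappa}~.
\end{equation}
Put $x(\kappa)=1$ for $\kappa<1$, and define
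$b(\kappa):=\sum_{j\ge0}(1-j/x(\kappa))_+$. By Lemma \ref{lem:b} below, $b$ is
continuous and nondecreasing. Hence for $0<D<n^{3/2}$ there is a unique
$t=t(n,D)>0$ with
\begin{equation}\label{eq:t}
D=2t\,b\!\left(\frac{t^2}{8L}\right),\qquad\text{where}\quad
L:=\frac13\log\frac{n^{3/2}}{D}~.
\end{equation}

\begin{theorem}\label{thm:main}
Suppose that $D=D_n$ satisfies $\liminf D\sqrt n>0$ and $D=o(n^{3/2})$. Then
\[
\log\PROB_*\{d(\sigma)\ge D\}=-(1+o(1))\,\lambda\,t(n,D)\sqrt n~.
\]
\end{theorem}

We have $b=1$ on $(0,1]$ and $b(\kappa)=2-\kappa^{-1/2}$ on $[1,2]$, while
$b(\kappa)\sim\kappa/(2\sqrt e)$ as $\kappa\to\infty$. Therefore
\[
t(n,D)\sim
\begin{cases}
D/2 & \text{if } D\le4\sqrt{\log n},\\[2pt]
D/4+\sqrt{\log n} & \text{if } 4\le D/\sqrt{\log n}\le8\sqrt2-4,\\[2pt]
2\bigl(\tfrac{\sqrt e}{3}\,D\log(n^{3/2}/D)\bigr)^{1/3}
& \text{if } D/\sqrt{\log n}\to\infty.
\end{cases}
\]
In particular, under $\PROB_*$ the variable $\sqrt n\,d(\sigma)$ converges in
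distribution to an exponential variable of rate $\lambda/2$. The depth is
typically much smaller than a single coupling. The exponential tail persists
up to $4\sqrt{\log n}$ and then crosses over to a cube root law with constant
\[
c^*:=v^*\left(\frac{\sqrt e}{3}\right)^{1/3}\approx0.829~.
\]

For larger depths we determine $N(D)$ itself, and not only its mean. The range
in the next theorem includes $D\asymp\sqrt n$, which corresponds to barriers
of order one for the normalized Hamiltonian $H/\sqrt n$.

\begin{theorem}\label{thm:typical}
Suppose that $n^{2/5}\le D=o(n^{3/2})$ and fix $\eps>0$. For all large $n$,
with probability at least $1-1/n$,
\begin{equation}\label{eq:typical}
\left|\frac{\alpha^*n-\log N(D)}{\sqrt n\,\bigl(D\log(n^{3/2}/D)\bigr)^{1/3}}-c^*\right|\le\eps~.
\end{equation}
\end{theorem}

\begin{corollary}\label{cor:extensive}
For every $\eps>0$ there is $\delta_0>0$ such that, for each fixed
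$\delta\in(0,\delta_0)$, with probability tending to one,
\[
\left|\frac1n\log N(\delta n^{3/2})-\alpha^*+c^*\bigl(\delta\log(1/\delta)\bigr)^{1/3}\right|
\le\eps\bigl(\delta\log(1/\delta)\bigr)^{1/3}~.
\]
\end{corollary}

We do not determine the exact exponent at a fixed $\delta>0$.

The same tools handle another way of strengthening local optimality. Call
$\sigma$ \emph{$r$-optimal} if its energy cannot be lowered by flipping $r$ or
fewer spins.

\begin{theorem}\label{thm:flip}
For any sequence of integers $2\le r=o(n)$,
\[
\log\PROB_*\{\sigma\text{ is $r$-optimal}\}
=-(1+o(1))\,\lambda\,(r-1)\sqrt{\frac{2n}{r}\log\frac nr}~.
\]
\end{theorem}

\subsection{Barriers, gapped states and MaxCut}

Barriers between local optima of this model have been computed for small
systems, see Hordijk, Fontanari, and Stadler \cite{HFS}. The closest rigorous
work concerns \emph{gapped states}, in which every single flip, or nearly
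every one, costs at least $\gamma\sqrt n$. Their existence was established by
Minzer, Sah, and Sawhney \cite{MSS} for random graphs, and by Dandi, Gamarnik,
and Zdeborov\'a \cite{DGZ} for a class of couplings that includes ours. Both
papers use second moment arguments that depend on numerical verification.
McKenna and Wu \cite{MW} compute the exponent of the expected number of gapped
states in general mixed models. Huang and Sellke \cite{HS} show that
low-degree algorithms cannot find such states.

Sellke \cite{Sel} observed that a gapped state is surrounded by a Hamming
sphere of much higher energy, and deduced exponentially slow mixing at low
temperature. His estimate gives a barrier of order
$n^{3/2}\gamma^3/\log(1/\gamma)$, so the cube root is implicit there in one
direction. We prove the converse: creating a gap is, to leading order, the
cheapest way to be deep. We also find the exact gap that is needed. This
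requires an optimization over paths, since a separate bound on each sphere
gives the wrong constant. We are not aware of earlier asymptotics for the
distribution of the depth or for $N(D)$. Theorem \ref{thm:typical} uses a
second moment bound of the kind found in \cite{DGZ,MSS}. We prove the version
we need without numerical input.

In the language of MaxCut, the $r$-optimal configurations are the cuts at
which local search with moves of up to $r$ vertices stops. Biroli and Monasson
\cite{BiMo} argued that in this model local optima are also $r$-optimal for
every fixed $r$. M\'ezard and Parisi \cite{MP} held that they generically are
not. Theorem \ref{thm:flip} shows that the two expected counts have the same
exponent $\alpha^*$, but that their ratio is $\exp(-\Theta(\sqrt{n\log n}))$.

\section{The probability of a gap}

Put $J_{ij}=-\sigma_i\sigma_jW_{ij}$. These are again independent standard
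normal variables, and $Z_i=\sum_{j\ne i}J_{ij}$ are the \emph{local fields}.
The letter $e$, when used as an index, denotes an unordered pair. For an array
indexed by pairs we write $J(S)=\sum_{e\subset S}J_e$. Flipping the spins in
$S$ increases the energy by $2\Delta(S)$, where
\begin{equation}\label{eq:Delta}
\Delta(S):=\sum_{i\in S}Z_i-2J(S)~.
\end{equation}
Let $U(s)$ be the number of $i$ with $Z_i<s$. Then $\sigma$ is locally optimal
exactly when $U(0)=0$. As computed in \cite{ADLO}, the vector $Z$ has
covariance $(n-2)\Id+\one\one^T$.

Throughout, $c$ and $C$ are positive constants that do not depend on $n$, and
$n$ is large. We write $o_\eps(1)$ for a quantity that does not depend on $n$
and tends to zero with $\eps$.

\begin{lemma}\label{lem:gap}
We have $\PROB\{U(0)=0\}=2^{-n}e^{\alpha^*n+O(1)}$. If $s=o(\sqrt n)$ and
$\liminf s\sqrt n>0$, then:
\begin{enumerate}
\item[(a)] $\PROB_*\{U(s)=0\}=\exp(-(\lambda+o(1))s\sqrt n)$;
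\item[(b)] $\PROB_*\{U(s)<\eps s\sqrt n\}\le\exp(-(\lambda-o_\eps(1))s\sqrt n)$
for each fixed $\eps\in(0,1)$;
\item[(c)] $\PROB\{U(2s)\le2s\sqrt n\mid U(s)=0\}\ge1/2$.
\end{enumerate}
\end{lemma}

\begin{proof}
As in \cite{BiMo,MW}, represent $Z_i=\sqrt{n-2}\,(g_i+\xi)$, where the $g_i$
are standard normal, $\xi\sim N(0,1/(n-2))$, and all are independent. Then
$\PROB\{U(0)=0\}=\EXP\Phi(\xi)^n$, and Laplace's method gives the first claim.

Under $\PROB_*$ the density of $\xi$ is proportional to
$\Phi(y)^ne^{-(n-2)y^2/2}$. So $\xi$ lies outside any fixed neighborhood of
$\lambda$ with probability at most $e^{-cn}$. This is negligible because
$s\sqrt n=o(n)$. Given $\xi$, the variable $U(s)$ is binomial under $\PROB_*$,
with $n$ trials and success probability
\[
1-\frac{\Phi(\xi-s/\sqrt{n-2})}{\Phi(\xi)}
=\left(\frac{\varphi(\xi)}{\Phi(\xi)}+o(1)\right)\frac{s}{\sqrt n}~,
\]
uniformly for bounded $\xi$. This proves (a). It also gives
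$\EXP_*\eps^{U(s)}=\exp(-((1-\eps)\lambda+o(1))s\sqrt n)$, and (b) follows by
Markov's inequality. By (a), $\xi$ still concentrates at $\lambda$ given
$U(s)=0$. Given this event and $\xi$, the mean of $U(2s)$ is
$(\varphi(\xi)/\Phi(\xi)+o(1))s\sqrt n$. Since $\lambda<1$, Markov's
inequality gives (c).
\end{proof}

The next lemma says that conditioning on the local fields has little effect on
the couplings inside a small set.

\begin{lemma}\label{lem:cond}
We may write $J_{ij}=\tJ_{ij}+y_i+y_j$, where
\[
y_i=\frac1{n-2}\Bigl(Z_i-\frac{\sum_jZ_j}{2n-2}\Bigr)
\]
and $\tJ$ is a centered Gaussian array, independent of $Z$, with covariance at
most $\Id$. If $|A|=M\le n/6$, the density of $(\tJ_e)_{e\subset A}$ is at
most $e^{3M^2/n}$ times the standard Gaussian density. Finally, with
$\PROB_*$-probability at least $1-e^{-n}$,
\begin{equation}\label{eq:mean}
y_i+y_j\ge-5/\sqrt n\qquad\text{for all }i,j~.
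\end{equation}
\end{lemma}

\begin{proof}
We have $Z=BJ$, where $B$ is the vertex-edge incidence matrix of the complete
graph and $BB^T=(n-2)\Id+\one\one^T$. The vector $y$ equals $(BB^T)^{-1}Z$. So
$\tJ=(\Id-\Pi)J$, where $\Pi=B^T(BB^T)^{-1}B$ is an orthogonal projection.
This proves the first claim.

The restriction $\Pi_A$ of $\Pi$ to the pairs inside $A$ has rank at most $M$
and norm at most $(2M-2)/(n-2)\le3M/n\le1/2$. The ratio of the densities is at
most $\det(\Id-\Pi_A)^{-1/2}\le e^{3M^2/n}$.

The variance of $\sum_jZ_j$ is less than $2n^2$, so
$\PROB_*\{\sum_jZ_j>4n^{3/2}\}\le2^ne^{-4n}$. Together with $Z_i\ge0$, this
gives \eqref{eq:mean}.
\end{proof}

\section{Escaping from a local optimum}

We begin with an informal account of \eqref{eq:t}. By Lemma \ref{lem:gap}, a
gap of size $t$ in the local fields has probability about
$e^{-\lambda t\sqrt n}$. Just above the gap there remain of the order of
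$t\sqrt n$ spins, and we may try to escape by flipping some of them in turn.
Each choice of a spin provides entropy about $L$. If the $(j+1)$st spin has
average coupling $\mu_j$ to its $j$ predecessors, it uses entropy $j\mu_j^2/2$
and adds $t-2j\mu_j$ to $\Delta$. A greedy path uses $L$ at every step. The
best path saves entropy at first and then spends it to stay level at the top
of the barrier. The top is reached after $x$ steps and has height $tb$.

We now make this precise.

\begin{lemma}\label{lem:b}
The functions $x$ and $b$ are well defined, continuous and nondecreasing. They
satisfy $\max(1,x/2)\le b\le1+x/2$, and $b(\kappa)\sim\kappa/(2\sqrt e)$ as
$\kappa\to\infty$. For $\kappa\ge1$ we have $\kappa/2\le x\le\kappa$ and
\begin{equation}\label{eq:partial}
\sum_{j=1}^{i}\frac{j}{\max(j,x)^2}\le\frac i\kappa\qquad\text{for all }i\ge1~.
\end{equation}
\end{lemma}

\begin{proof}
See Section \ref{sub:b}.
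\end{proof}

Call a triple of sequences $(k,t,L)$, with $k\ge1$, a \emph{scale} if
\[
L\to\infty,\qquad t\asymp\sqrt{kL},\qquad\log(n/k)=2L+O(\log L)~.
\]
Every scale satisfies
\begin{equation}\label{eq:scale}
\log(t\sqrt n/k)=L+O(\log L),\qquad k=o(n),\qquad t=o(\sqrt n),\qquad kL=o(t\sqrt n)~.
\end{equation}
For $t$ and $L$ as in \eqref{eq:t}, we use the notation
\begin{equation}\label{eq:notation}
\kappa=\frac{t^2}{8L},\qquad k=\max(1,\kappa),\qquad p=\lfloor\kappa\rfloor,
\qquad u=\frac t2,\qquad x=x(\kappa),\qquad b=b(\kappa)~.
\end{equation}
Thus $L=u^2/(2\kappa)$ and $D=4ub$. Suppose that
\begin{equation}\label{eq:range}
\tfrac1{10}\sqrt{\log n}\le D=o(n^{3/2})~.
\end{equation}
Then $\kappa$ is bounded away from zero, and Lemma \ref{lem:b} gives
$D\asymp tk\asymp k^{3/2}\sqrt L$. Since $e^{3L}=n^{3/2}/D$, the triple
$(k,t,L)$ is a scale.

A \emph{profile} is an array $(\mu_e)$, indexed by the pairs in $[K]$ for some
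$K\ge2$, such that
\begin{equation}\label{eq:profile}
\max_e\mu_e^2\le\frac{100L}{K}\qquad\text{and}\qquad
\frac12\sum_{e\subset V}\mu_e^2\le L(|V|-1)\quad\text{for all nonempty }V\subset[K]~.
\end{equation}
A \emph{tuple} is a sequence $T$ of $K$ distinct indices, and $T_j$ is the set
of its first $j$ terms. The next lemma finds a tuple that follows a given
profile. The factor $L$ in the exponent is essential, because it makes failure
far less likely than a gap.

\begin{lemma}\label{lem:tuple}
Fix $\eps,\eta\in(0,1)$. Let $L\to\infty$, let $\mu$ be a profile on $[K]$,
and let $M=RK$, where $R$ is an integer with $\log R\sim L$. Let $(G_e)$ be
independent standard normal variables indexed by the pairs in $[M]$. With
probability at least $1-e^{-\eta^2LM/5}$, some tuple $T$ satisfies
\[
G(T_j)\ge(1-\eps)\mu([j])-\eta K^{3/2}\sqrt L\qquad\text{for all }j\le K~.
\]
\end{lemma}

\begin{proof}
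See Section \ref{sub:tuple}.
\end{proof}

\begin{proposition}\label{prop:escape}
Let $(k,t,L)$ be a scale and let $\mu$ be a profile with $K\asymp k$. Fix
$\eps\in(0,1/2)$ and $\eta>0$. Outside an event of $\PROB_*$-probability at
most $\exp(-(\lambda-o_\eps(1))t\sqrt n)$, some tuple $T$ satisfies
\[
\Delta(T_j)\le(1-2\eps)jt-2(1-\eps)\mu([j])+\eta tk\qquad\text{for all }j\le K~.
\]
\end{proposition}

\begin{proof}
Put $s=(1-2\eps)t$. By Lemmas \ref{lem:gap}(b) and \ref{lem:cond}, we may
condition on a value of $Z$ for which $U(s)\ge\eps s\sqrt n$ and
\eqref{eq:mean} holds. Let $R=\lfloor\eps s\sqrt n/K\rfloor$, so that
$\log R\sim L$ by \eqref{eq:scale}. Choose a set of $M=RK$ indices with
$Z_i<s$.

By the density bound in Lemma \ref{lem:cond}, the conclusion of Lemma
\ref{lem:tuple}, with any fixed $\eta'$ in place of $\eta$, holds for $\tJ$ on
this set outside an event of probability $\exp(3M^2/n-cLM)$. This is
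negligible, since $M\asymp t\sqrt n=o(n)$ and $L\to\infty$. For the resulting
tuple, \eqref{eq:Delta} and \eqref{eq:mean} give the stated bound with error
term $2\eta'K^{3/2}\sqrt L+5K^2/\sqrt n$. This is at most $\eta tk$ when
$\eta'$ is small.
\end{proof}

\section{Bounding all paths}

A path may flip some spins temporarily and restore them later. In this section
we show that such detours do not lower the barrier to leading order.

Given a set $V$ partitioned into cells, let $\bar J_e$, for $e\subset V$, be
the average of $\tJ$ over all pairs whose endpoints lie in the same two cells
as those of $e$. The two cells may coincide.

\begin{lemma}\label{lem:blocks}
Let $(k,t,L)$ be a scale, and fix $\eta>0$ and an integer $h$. Give each
$v\in[n]$ a deterministic weight $c_v\in\{1,2\}$, with $O(t\sqrt n)$ of the
weights equal to $1$. Write $c(V)=\sum_{v\in V}c_v$. With probability at least
$\exp(-o(t\sqrt n))$,
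\begin{equation}\label{eq:blocks}
\frac12\sum_{e\subset V}\bar J_e^{\,2}\le L\,(c(V)-1)+\eta Lk
\end{equation}
for every $V$ with $2\le|V|\le hk$ and every partition of $V$ into at most $h$
cells. If $k\to\infty$, the probability tends to one.
\end{lemma}

\begin{proof}
See Section \ref{sub:blocks}.
\end{proof}

We apply the lemma as follows. Fix $\eps\in(0,1)$ and put $s=(1+3\eps)t$.
Condition on a value of $Z$ with
\begin{equation}\label{eq:goodZ}
U(s)=0\qquad\text{and}\qquad U(2s)\le2s\sqrt n~.
\end{equation}
Set $c_v=1$ if $Z_v<2s$ and $c_v=2$ otherwise. Then $Z_v\ge c_vs$ and
$y_v\le Z_v/(n-2)$. Since $k=o(n)$, it follows that
\begin{equation}\label{eq:Deltalower}
\Delta(S)\ge(1+2\eps)\,t\,c(S)-2\tJ(S)\qquad\text{whenever }|S|\le2k~.
\end{equation}

Now use the notation \eqref{eq:notation}. Say that $\sigma$ is
\emph{$D'$-trapped} if every path from $\sigma$ to a configuration at Hamming
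distance $p+1$ contains a configuration of energy at least $H(\sigma)+D'$.

\begin{proposition}\label{prop:trap}
Assume \eqref{eq:range} and $\kappa\ge1$. Fix $\eps\in(0,1)$ and put
$s=(1+3\eps)t$. Conditionally on $U(s)=0$, the configuration $\sigma$ is
$(1+\eps)D$-trapped with probability at least $\exp(-o(t\sqrt n))$. If
$\kappa\to\infty$, this probability is at least $1/3$.
\end{proposition}

\begin{proof}
Let $\eta=\eps/13$, and let $h$ be large in terms of $\eta$. By Lemmas
\ref{lem:gap}(c) and \ref{lem:blocks}, it suffices to deduce trapping from
\eqref{eq:blocks} and \eqref{eq:Deltalower}. We do this by bounding a weighted
average of $\Delta$ along an arbitrary path.

\emph{The weights.} Put $\mu_j=u/\max(j,x)$ for $1\le j\le p$. Let
$w_i=\mu_{i-1}-\mu_i\ge0$ for $2\le i\le p$, and let $w_{p+1}=\mu_p$. Then
$\sum_{i>j}w_i=\mu_j$, and the total weight is $\mu_1=u/x$. By \eqref{eq:x},
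\begin{equation}\label{eq:id1}
\frac12\sum_{j=1}^pj\mu_j^2=Lp~.
\end{equation}
Also $\mu_j(u-j\mu_j)=u\mu_1(1-j/x)_+$, and $x<p+1$. Summing over $j$ gives
\begin{equation}\label{eq:id2}
u\sum_iiw_i=u\mu_1+u\sum_{j=1}^p\mu_j=u\mu_1b+2Lp~.
\end{equation}

\emph{The sets.} Describe a path by its successive sets of flipped spins,
starting from $\emptyset$. Let $S^*=S_{p+1}$ be the first of these sets that
has $p+1$ elements. Put $g=\max(1,\lfloor\eta\kappa\rfloor)$. For
$2\le i\le p$, let $S_i$ be the first set on the path that has exactly
$g\lfloor i/g\rfloor$ elements in $S^*$. Then
\[
|S_i|\le p\qquad\text{and}\qquad i-\eta\kappa\le|S_i\cap S^*|\le i~.
\]
There are at most $2/\eta+2$ distinct sets among $S_2,\dots,S_{p+1}$. Define
\[
a_v=\sum_{i:\,v\in S_i}w_i~,\qquad a_e=\sum_{i:\,e\subset S_i}w_i~,\qquad
V=\{v:a_v>0\}~.
\]
Partition $V$ according to membership in the sets $S_i$. For large $h$ there
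are at most $h$ cells and $|V|\le hk$. The number $a_e$ depends only on the
cells of the endpoints of $e$, so
\[
\sum_iw_i\tJ(S_i)=\sum_{e\subset V}a_e\bar J_e~.
\]

\emph{Applying the lemma at every level.} Set $\rho_v=1$ for $v\in S^*$ and
$\rho_v=\kappa a_v/u$ for $v\in V\setminus S^*$. In the second case Lemma
\ref{lem:b} gives
\[
\rho_v\le\frac{\kappa(\mu_1-\mu_p)}{u}=\frac\kappa x-\frac{\kappa}{\max(p,x)}\le1~.
\]
Let $\rho_e$ be the smaller value of $\rho$ at the endpoints of $e$. For each
$z\in(0,1]$, the set $\{v:\rho_v\ge z\}$ is a union of cells and contains
$S^*$. Apply \eqref{eq:blocks} to it and integrate over $z$. Using also
$a_e\bar J_e\le a_e^2/(2\rho_e)+\rho_e\bar J_e^{\,2}/2$, we obtain
\begin{equation}\label{eq:dual}
\sum_iw_i\tJ(S_i)\le\sum_{e\subset V}\frac{a_e^2}{2\rho_e}
+L\Bigl(\sum_{v\in V}\rho_vc_v-1\Bigr)+\eta L\kappa~.
\end{equation}

\emph{Terms inside $S^*$.} Since $|S_i\cap S_{i'}\cap S^*|\le\min(i,i')$,
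equation \eqref{eq:id1} gives
\[
\frac12\sum_{e\subset S^*}a_e^2\le\frac12\sum_{i,i'}w_iw_{i'}\binom{\min(i,i')}{2}
=\frac12\sum_{j=1}^pj\mu_j^2=Lp~.
\]
For $v\in S^*$ we have $ua_v\ge u\mu_p\ge u^2/\kappa\ge L$. Hence
\[
L(c(S^*)-1)\le Lp+u\sum_{v\in S^*}(c_v-1)a_v~.
\]

\emph{Terms outside $S^*$.} A pair $e\subset V$ that is not contained in $S^*$
has an endpoint $v\notin S^*$ with $\rho_e=\rho_v$. As $a_e\le a_v$, we get
$a_e^2/(2\rho_e)\le ua_e/(2\kappa)$. Every $S_i$ that contains a point outside
$S^*$ has at most $p\le\kappa$ elements. Therefore
\[
\sum_{e\not\subset S^*}\frac{a_e^2}{2\rho_e}\le\frac u2\sum_{v\notin S^*}a_v~,
\qquad\text{while}\qquad
L\sum_{v\notin S^*}\rho_vc_v=\frac u2\sum_{v\notin S^*}c_va_v~.
\]

Substituting the last four bounds in \eqref{eq:dual} yields
\[
\sum_iw_i\tJ(S_i)\le2Lp+u\sum_{v\in V}c_va_v-u\sum_{v\in S^*}a_v+\eta L\kappa~.
\]
We have $\sum_iw_ic(S_i)=\sum_{v\in V}c_va_v\ge\sum_{v\in S^*}a_v
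\ge\sum_iiw_i-\eta\kappa\mu_1$. So \eqref{eq:Deltalower} and \eqref{eq:id2}
give
\[
\frac12\sum_iw_i\Delta(S_i)\ge(1+2\eps)u\sum_{v\in S^*}a_v-2Lp-\eta L\kappa
\ge(1+2\eps)u\mu_1(b-\eta\kappa)-\eta L\kappa~.
\]
Finally, $\kappa\le4b$ and $L\kappa=u\mu_1x/2\le u\mu_1b$. The right-hand side
is thus at least $(1+\eps)u\mu_1b$. The total weight is $\mu_1$, so some $i$
has $2\Delta(S_i)\ge4(1+\eps)ub=(1+\eps)D$.
\end{proof}

Trapped configurations produce deep local optima. If $\sigma$ is $D$-trapped,
its connected component in $\{H<H(\sigma)+D\}$ lies within distance $p$ of
$\sigma$. A lowest point of this component has depth at least $D$, because a
path to a lower configuration must leave the component. A Hamming ball of
radius $p$ has at most $(en/p)^p=e^{O(kL)}$ points. By \eqref{eq:scale}, we
obtain the deterministic bound
\begin{equation}\label{eq:trapdepth}
N(D)\ge e^{-o(t\sqrt n)}\,\#\{\sigma:\sigma\text{ is $D$-trapped}\}~.
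\end{equation}

\section{Proof of the main theorems}

\begin{proof}[Proof of Theorem \ref{thm:main}]
By passing to subsequences, we may treat each of the cases below separately.
Note that $D\le\frac1{10}\sqrt{\log n}$ implies $\kappa<1$.

\emph{Lower bound.} If $\kappa<1$, then $t=D/2$. The event $U(t)=0$ forces
$d(\sigma)\ge D$, and Lemma \ref{lem:gap}(a) applies. If $\kappa\ge1$, take
expectations in \eqref{eq:trapdepth}. Proposition \ref{prop:trap} and Lemma
\ref{lem:gap}(a) give
\[
\PROB_*\{d(\sigma)\ge D\}\ge\exp\bigl(-(1+3\eps+o(1))\lambda t\sqrt n\bigr)
\]
for every $\eps\in(0,1)$.

\emph{Upper bound in the range \eqref{eq:range}.} Let $K=\lceil10k\rceil$.
Give each pair in $[K]$ with larger element $j+1$ the value
\[
\mu_j=\begin{cases}u/\max(j,x)&\text{if }j\le\kappa,\\
u/\sqrt{j\kappa}&\text{if }j>\kappa.\end{cases}
\]
This sequence is nonincreasing, and $\mu_1^2\le8L/k\le100L/K$. Among sets $V$
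of a given size, an initial segment therefore maximizes
$\sum_{e\subset V}\mu_e^2$. For initial segments the second condition in
\eqref{eq:profile} follows from \eqref{eq:partial} and from $j\mu_j^2/2=L$ for
$j>\kappa$. So $\mu$ is a profile.

We have $jt-2\mu([j])=t+\sum_{i=1}^{j-1}(t-2i\mu_i)$. The summand is
$t(1-i/x)_+$ for $i\le\kappa$. It is $t(1-\sqrt{i/\kappa})<0$ for $i>\kappa$,
and is at most $-t$ for the $5k$ or more indices $i<K$ with $i\ge4\kappa$.
Since $b\le2k$,
\[
\max_{j\le K}\bigl(jt-2\mu([j])\bigr)\le tb=\frac D2~,\qquad
Kt-2\mu([K])\le-3tk~.
\]
Apply Proposition \ref{prop:escape} with $\eta=\eps/5$. As $k\le4b$, the
resulting tuple has $2\Delta(T_j)<D$ for all $j$, and $\Delta(T_K)<0$.
Flipping its spins in order shows that $d(\sigma)<D$. Now let $\eps\to0$.

\emph{Upper bound for $D\le\frac1{10}\sqrt{\log n}$.} Here $t=D/2$. Put
$M_1=\lceil\eps t\sqrt n\rceil$ and $M_2=\lceil n^{1/4}\rceil$. Apply Lemma
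\ref{lem:gap}(b) at $s=t$ and at $s=t+1$. Outside an event of
$\PROB_*$-probability $\exp(-(\lambda-o_\eps(1))t\sqrt n)$, the bound
\eqref{eq:mean} holds and there are disjoint sets $A_1,A_2$, of sizes
$M_1,M_2$, on which $Z_i<t$ and $Z_i<t+1$, respectively. Condition on such a
value of $Z$.

If $\tJ_{ij}>t+1$ for some $i\in A_1$ and $j\in A_2$, then $2\Delta(\{i\})<D$
and $\Delta(\{i,j\})<0$, so $d(\sigma)<D$. We have $\Phi(-t-1)\ge n^{-1/10}$.
By Lemma \ref{lem:cond}, the probability that no such pair exists is at most
\[
\exp\bigl(3(M_1+M_2)^2/n-M_1M_2n^{-1/10}\bigr)\le\exp(-M_1n^{1/10})~.
\]
This is negligible, and we let $\eps\to0$.
\end{proof}

For Theorem \ref{thm:typical} we need to count pairs. Let $\cG_s$ be the set
of configurations whose local fields are all at least $s$.

\begin{lemma}\label{lem:pairs}
Suppose that $1\le s=o(\sqrt n)$. For every $q\in[-1,1]$, the expected number
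of pairs $\sigma,\sigma'\in\cG_s$ with $\langle\sigma,\sigma'\rangle=qn$ is at
most $n^Ce^{-cq^2n}(\EXP|\cG_s|)^2$.
\end{lemma}

\begin{proof}
See Section \ref{sub:pairs}.
\end{proof}

We also use Gaussian concentration in the following form \cite{Mau}. For a
standard Gaussian vector $G$, a Borel set $\mathcal A$ and $z>0$,
\begin{equation}\label{eq:conc}
\PROB\{G\in\mathcal A\}\ \PROB\{\mathrm{dist}(G,\mathcal A)\ge z\}\le e^{-z^2/4}~.
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm:typical}]
Here $\kappa\to\infty$ and $\lambda t\sim c^*(D\log(n^{3/2}/D))^{1/3}$. The
upper bound on $N(D)$ holds with probability $1-o(1/n)$ by Theorem
\ref{thm:main}, Lemma \ref{lem:gap} and Markov's inequality.

For the lower bound, fix $\eps\in(0,1)$ and put $s=(1+3\eps)t$. Let
$\cT=\cT(W)$ be the set of $(1+\eps)D$-trapped members of $\cG_s$. By
Proposition \ref{prop:trap} and Lemma \ref{lem:gap},
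\[
m:=\EXP|\cT|\ge\tfrac13\EXP|\cG_s|
=\exp\bigl(\alpha^*n-(1+3\eps+o(1))\lambda t\sqrt n\bigr)~.
\]
Lemma \ref{lem:pairs} and the Paley-Zygmund inequality give
$\PROB\{|\cT|\ge m/2\}\ge n^{-C}$. By the same lemma, the probability that
more than $m^2/n^2$ pairs in $\cT$ have
$|\langle\sigma,\sigma'\rangle|>\sqrt n\log n$ is smaller than every power of
$n$. Let $\mathcal A$ be the set of coupling matrices for which
\[
|\cT|\ge\frac m2\qquad\text{and}\qquad
\frac1{|\cT|^2}\sum_{\sigma,\sigma'\in\cT}\langle\sigma,\sigma'\rangle^2\le2n\log^2n~.
\]
Then $\PROB\{W\in\mathcal A\}\ge n^{-C}$. By \eqref{eq:conc}, with probability
$1-o(1/n)$ we can write $W=W'+E$, where $W'\in\mathcal A$ and the symmetric
matrix $E$ has Frobenius norm $\|E\|_F\le\log n$.

Let $\Sigma$ be the average of $\sigma\sigma^T$ over $\cT(W')$. The last
display says that $\|\Sigma\|_F^2\le2n\log^2n$. So the average of
$\|E\sigma\|^2$ over $\cT(W')$ is
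\[
\mathrm{tr}(E\Sigma E)\le\|\Sigma\|_F\|E\|_F^2\le\sqrt{2n}\,\log^3n~.
\]
Hence at least $m/4$ members of $\cT(W')$ have $\|E\sigma\|\le n^{1/4}\log^2n$.
For such a $\sigma$ and for $|S|\le p+1$, equation \eqref{eq:Delta} shows that
replacing $W'$ by $W$ changes $\Delta(S)$ by at most
\[
\sqrt{|S|}\,\|E\sigma\|+2|S|\,\|E\|_F
=O\bigl(D^{1/3}n^{1/4}\log^2n+D^{2/3}\log n\bigr)=o(D)~.
\]
Here we used $k=O(D^{2/3})$ and $D\ge n^{2/5}$. All these configurations are
therefore $D$-trapped for $W$. Apply \eqref{eq:trapdepth} and take $\eps$
small.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:extensive}]
Suppose the corollary fails for some $\eps$. Then there are $\delta_j\to0$
such that, for each $j$, inequality \eqref{eq:typical} with
$D=\delta_jn^{3/2}$ fails with probability more than $1/n$ for infinitely many
$n$. Choose such values $n_1<n_2<\cdots$ with
$\delta_jn_j^{3/2}\ge n_j^{2/5}$. The sequence $D_{n_j}=\delta_jn_j^{3/2}$
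contradicts Theorem \ref{thm:typical}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:flip}]
Use the scale $k=r$, $L=\frac12\log(n/r)$, $t=2(r-1)\sqrt{L/r}$. We must show
that the probability is $\exp(-(1+o(1))\lambda t\sqrt n)$.

The constant array $\mu_e=2\sqrt{L/r}$ is a profile on $[r]$, and
$2\mu([r])=rt$. Proposition \ref{prop:escape} with $\eta<\eps$ provides a set
of $r$ spins with $\Delta<0$. This proves the upper bound.

For the lower bound, take $\eta=\eps/2$ and $h=1$. By Lemmas \ref{lem:gap} and
\ref{lem:blocks}, both \eqref{eq:goodZ} and \eqref{eq:blocks} hold with
$\PROB_*$-probability at least $\exp(-(1+3\eps+o(1))\lambda t\sqrt n)$. Let
$2\le|S|=j\le r$. We have $c(S)\ge j$, and $(z-1)/z^2$ decreases for $z\ge2$.
So \eqref{eq:blocks} gives
\[
\frac{4\tJ(S)^2}{c(S)^2}\le4Lj(j-1)\,\frac{c(S)-1+\eta r}{c(S)^2}
\le4L\left(\frac{(j-1)^2}{j}+\eta r\right)\le(1+4\eta)t^2~.
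\]
By \eqref{eq:Deltalower}, $\Delta(S)\ge0$. Thus $\sigma$ is $r$-optimal.
\end{proof}

\section{Auxiliary results}

\subsection{The functions $x$ and $b$}\label{sub:b}

\begin{proof}[Proof of Lemma \ref{lem:b}]
Let $\kappa\ge1$, $p=\lfloor\kappa\rfloor$ and $f_j=j/\max(j,x)^2-1/\kappa$.
The sum $f_1+\dots+f_p$ is continuous and strictly decreasing in $x\ge1$. It
is nonnegative at $x=1$ and nonpositive at $x=\kappa$. So \eqref{eq:x} has a
unique solution, and $x(\kappa)\le\kappa$.

If $\kappa\ge2$, evaluate the sum at $x=\kappa/2$. The terms with $x<j\le p$
are nonnegative, and the others add up to
$\lfloor x\rfloor(\lfloor x\rfloor+1-x)/(2x^2)\ge0$. Hence
$x(\kappa)\ge\kappa/2$.

At $x=x(\kappa)$, the negative terms among $f_1,\dots,f_p$ are those with
$j<x^2/\kappa$. They come first and the total is zero, so all partial sums are
nonpositive. Since $f_j<0$ for $j>\kappa$, this proves \eqref{eq:partial}.
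Thus $x(\kappa)$ is the least $x\ge1$ satisfying \eqref{eq:partial}, which
shows that it is nondecreasing.

The solution is continuous on $[p,p+1)$. Its limit as $\kappa\uparrow p+1$
solves \eqref{eq:x} at $\kappa=p+1$, because $f_{p+1}=0$ there. Also $x(1)=1$.
So $x$, and hence $b$, is continuous and nondecreasing. The bounds on $b$
follow by comparing its sum with an integral. As $\kappa\to\infty$, equation
\eqref{eq:x} becomes $\frac12+\log(\kappa/x)=1+o(1)$. Therefore
$b\sim x/2\sim\kappa/(2\sqrt e)$.
\end{proof}

\subsection{Tuples with a given profile}\label{sub:tuple}

Following an idea of Frieze \cite{Fri}, we combine a crude second moment bound
with concentration. To get the exponent $LM$, we apply the second moment
method to $R$ disjoint tuples at once.

\begin{proof}[Proof of Lemma \ref{lem:tuple}]
Put $\nu=(1-\eps)\mu$. Identify the indices of a tuple $T$ with $[K]$ in their
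order. For $V\subset T$, set
\[
\ell_T(V)=\sum_{e\subset V}\bigl(\nu_eG_e-\nu_e^2/2\bigr)~.
\]
Call $T$ \emph{good} if, for all $j\le K$ and all nonempty $V\subset T$,
\[
G(T_j)\ge\nu([j])-K^{3/2}L^{1/4}\qquad\text{and}\qquad
\ell_T(V)\le\frac12\sum_{e\subset V}\nu_e^2+L^{3/4}(|V|-1)~.
\]
Under the measure with density $e^{\ell_T(T)}$, the variables $G_e-\nu_e$,
$e\subset T$, are independent standard normals. Then $\ell_T(V)$ has mean
$\frac12\sum_{e\subset V}\nu_e^2$ and variance at most $50L|V|^2/K$. Each of
the at most $K+2^K$ conditions thus fails with probability at most
$e^{-cK\sqrt L}$, and $T$ is good with probability at least $1/2$.

An \emph{arrangement} is a list $(T^1,\dots,T^R)$ of disjoint tuples covering
$[M]$. Let $X$ be the average, over all arrangements, of
\[
\prod_{i=1}^Re^{\ell_{T^i}(T^i)}\,\one\{T^i\text{ is good}\}~.
\]
Then $\EXP X\ge2^{-R}$.

The pairs used by both of two arrangements $(T^i)$ and $(T'^j)$ are those
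inside the sets $T^i\cap T'^j$. If $T^i$ is good, then \eqref{eq:profile} gives
$\ell_{T^i}(T^i\cap T'^j)\le f(|T^i\cap T'^j|)$, where
\[
f(a)=(a-1)_+\left(\min\{(1-\eps)L,\ 25La/K\}+L^{3/4}\right).
\]
Use this bound for the factors of the first arrangement on the shared pairs,
and then drop all indicators. The remaining factors involve distinct variables
$G_e$ and each has mean one. Hence
\[
\EXP X^2\le\EXP\exp\sum_{i,j}f(|T^i\cap T'^j|)~,
\]
where the two arrangements are independent and uniform.

Fix the first arrangement, and label each index by the $j$ for which it lies
in $T'^j$. These labels are distributed as independent uniform elements of
$[R]$, conditioned on each label occurring $K$ times. The conditioning event
has probability $M!/(K!^RR^M)\ge e^{-M}$. Therefore
\[
\EXP X^2\le e^M\Bigl(\EXP\exp\sum_jf(n_j)\Bigr)^R~,
\]
where $n_1,\dots,n_R$ are the sizes of the classes formed by $K$ points with
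independent uniform labels.

Fix $\delta>0$. The classes of size at most $\delta K$ contribute at most
$26\delta LK$ to $\sum_jf(n_j)$. There are at most $1/\delta$ larger classes,
so there are at most $(1+1/\delta)^K$ possibilities for the family that they
form. For a given family of disjoint sets of sizes $a_1,a_2,\dots$, the labels
are constant on each set with probability $\prod_lR^{-(a_l-1)}$. On the other
hand, $e^{f(a_l)}\le R^{a_l-1}$ because $\log R\sim L$. Thus
\[
\EXP\exp\sum_jf(n_j)\le e^{26\delta LK}(1+1/\delta)^K~.
\]
As $\delta$ is arbitrary, $\PROB\{X>0\}\ge(\EXP X)^2/\EXP X^2\ge e^{-o(LM)}$.

By \eqref{eq:conc}, with probability at least $1-e^{-\eta^2LM/5}$ there is an
array $G'$ that has $R$ disjoint good tuples and satisfies
$\sum_e(G_e-G'_e)^2\le\eta^2LM$. On one of these tuples $T$, the corresponding
sum is at most $\eta^2LK$. By the Cauchy-Schwarz inequality,
$|G(T_j)-G'(T_j)|\le\eta K^{3/2}\sqrt{L/2}$ for all $j$. This tuple has the
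required property.
\end{proof}

\subsection{Block averages}\label{sub:blocks}

We use Royen's Gaussian correlation inequality \cite{Roy}: under a centered
Gaussian measure, a finite intersection of closed symmetric convex sets has
probability at least the product of their probabilities.

\begin{proof}[Proof of Lemma \ref{lem:blocks}]
Since $k^a/a!\le e^k$, the number of sets $V$ with $a$ points of weight $1$
and $a'$ points of weight $2$ is at most
\[
e^{2k}\left(\frac{Ct\sqrt n}{k}\right)^a\left(\frac nk\right)^{a'}
=\exp\bigl(L(a+2a')+O(k\log L)\bigr)
\]
when $a+a'\le hk$. Here we used \eqref{eq:scale}. There are $O(k^2)$ choices
of $(a,a')$, and each $V$ has $e^{O(k)}$ partitions into at most $h$ cells.

For a fixed set and partition, $\bar J$ is an orthogonal projection of $\tJ$
onto a space of dimension at most $h^2$. The covariance of $\tJ$ is at most
$\Id$, so the Chernoff bound for a chi-squared variable gives
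\[
\PROB\Bigl\{\tfrac12\sum_{e\subset V}\bar J_e^{\,2}>z\Bigr\}\le z^{h^2/2}e^{1-z}
\qquad(z\ge1)~.
\]
Take for $z$ the right-hand side of \eqref{eq:blocks}, which lies between $L$
and $O(Lk)$. Each failure probability is then at most $1/2$, and their sum is
at most
\[
\exp\bigl(L-\eta Lk+O(k\log L)\bigr)\le e^{L-\eta Lk/2}~.
\]
Each condition \eqref{eq:blocks} defines a closed symmetric convex set. So all
of them hold with probability at least $\exp(-2e^{L-\eta Lk/2})$. This tends
to one if $k\to\infty$. It is always at least $\exp(-o(t\sqrt n))$, by
\eqref{eq:scale}.
\end{proof}

\subsection{Pairs of configurations with a gap}\label{sub:pairs}

Let $g,g'$ be independent standard normal variables. For $0<\theta<\pi/2$,
define
\[
F(\theta,\nu)=\PROB\{(g+\nu)\sin\theta\ge|g'|\cos\theta\}~,\qquad
P_\tau(\theta)=\max_{\nu\in\R}\ e^{-\nu^2/2}F\Bigl(\theta,\nu-\frac{\tau}{\sin\theta}\Bigr)~.
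\]
Marginals of log-concave functions are log-concave \cite{Pre}, so $\log F$ is
concave in $\nu$. The logarithm of the maximized function therefore has second
derivative at most $-1$. By the implicit function theorem, $P_\tau(\theta)$ is
smooth in $(\tau,\theta)$.

\begin{proof}[Proof of Lemma \ref{lem:pairs}]
Put $a=(1+q)/2$. The expected number of pairs is at most
$\binom{n}{an}\EXP|\cG_s|$, and $\EXP|\cG_s|=e^{\alpha^*n+o(n)}$. This settles
the case $|q|\ge q_0$ for a suitable constant $q_0<1$. Assume $|q|\le q_0$,
and write $a=\sin^2\theta$.

Let $\sigma$ and $\sigma'$ agree on $A_1$ and differ on $A_2$, where the sizes
are $n_1=an$ and $n_2=(1-a)n$. Let $X_i$ be the sum of $J_{ij}$ over the $j$
in the same part as $i$, and let $Y_i$ be the sum over the other part. The
local fields of the two configurations are $X_i+Y_i$ and $X_i-Y_i$. So both
belong to $\cG_s$ exactly when $|Y_i|\le X_i-s$ for all $i$. The vectors
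$X|_{A_1}$, $X|_{A_2}$ and $Y$ are independent. We simplify their laws at a
polynomial cost.

The covariance of $X|_{A_l}$ is $(n_l-2)\Id+\one\one^T$. Its density is at
most $(n_l/(n_l-2))^{n_l/2}\le C$ times the Gaussian density with covariance
$n_l\Id+\one\one^T$. We may thus take $X_i=\sqrt{n_l}\,(g_i+\nu_l)$, with
independent standard normal $g_i$ and $\nu_l\sim N(0,1/n_l)$.

Let $\widehat Y$ be $Y$ with its coordinates scaled to unit variance. Its
covariance is $\Id+w_+w_+^T-w_-w_-^T$, where
$w_\pm=\one_{A_1}/\sqrt{2n_1}\pm\one_{A_2}/\sqrt{2n_2}$. By Anderson's
inequality \cite{And}, decreasing the covariance of a centered Gaussian vector
cannot decrease the probability of a symmetric convex set. We may therefore
replace $\widehat Y$ by $g'-\langle g',w_-\rangle w_-$, where $g'$ is now a
standard Gaussian vector. The new vector is independent of the event
$|\langle g',w_-\rangle|\le n^{-1/2}$, which has probability at least
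$cn^{-1/2}$. On that event its coordinates are within $C/n$ of those of $g'$.
So we may take $\widehat Y=g'$, provided that we multiply by $C\sqrt n$ and
replace $s/\sqrt n$ by $\tau=s/\sqrt n-C/n$.

The constraints are now independent given $\nu_1,\nu_2$. Those in $A_1$ hold
with probability
\[
\sqrt{\frac{n_1}{2\pi}}\int\Bigl(e^{-\nu^2/2}F\bigl(\theta,\nu-\tau/\sin\theta\bigr)\Bigr)^{n_1}d\nu
\le P_\tau(\theta)^{n_1}~,
\]
by the bound on the second derivative. Likewise, $A_2$ contributes at most
$P_\tau(\pi/2-\theta)^{n_2}$.

Since $F(\pi/4,\nu)=\Phi(\nu/\sqrt2)^2$, we have
$P_\tau(\pi/4)^{1/2}=\max_ye^{-y^2/2}\Phi(y-\tau)$. Restricting $\xi$ to
within $1/n$ of the maximizer gives
\[
\PROB\{\sigma\in\cG_s\}=\EXP\,\Phi\bigl(\xi-s/\sqrt{n-2}\bigr)^n
\ge cn^{-1/2}P_\tau(\pi/4)^{n/2}~.
\]
There are $2^n\binom{n}{an}$ pairs with overlap $qn$. The expectation in the
lemma is therefore at most $n^Ce^{n\Psi_\tau(q)}(\EXP|\cG_s|)^2$, where
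\[
\Psi_\tau(q)=a\log\frac{P_\tau(\theta)}{2aP_\tau(\pi/4)}
+(1-a)\log\frac{P_\tau(\pi/2-\theta)}{2(1-a)P_\tau(\pi/4)}~.
\]

By Lemma \ref{lem:concave} in the appendix, $P_0$ is concave and
$\beta:=P_0'(\pi/4)/P_0(\pi/4)$ lies in $(0,4/\pi)$. Put
$z=\beta(\theta-\pi/4)=\frac\beta2\arcsin q$, so that $|z|\le(\pi\beta/4)|q|$.
Bound $P_0$ by its tangent at $\pi/4$ and use Pinsker's inequality:
\[
\Psi_0(q)\le a\log\frac{1+z}{2a}+(1-a)\log\frac{1-z}{2(1-a)}
\le-\frac{(q-z)^2}{2}\le-cq^2~.
\]
The function $\Psi_\tau(q)$ is smooth, even in $q$, and zero at $q=0$. So
$\Psi_\tau(q)/q^2$ extends continuously to $q=0$, jointly in $(\tau,q)$. It is
thus at most $-c/2$ for $|q|\le q_0$ and small $\tau$. Since $\tau\to0$, the
lemma follows.
\end{proof}

\appendix
\section{A concavity estimate}

\begin{lemma}\label{lem:concave}
The function $P=P_0$ is concave on $(0,\pi/2)$, and
$0<P'(\theta)/P(\theta)<1/\theta$.
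\end{lemma}

\begin{proof}
In this proof $S=\sin\theta$, $C=\cos\theta$, and subscripts denote partial
derivatives. Let $Q(\theta,\nu)=e^{-\nu^2/2}F(\theta,\nu)$ and $z=\nu C$. The
function $F$ is the Gaussian measure of a wedge of half-angle $\theta$. Polar
coordinates and integration along the boundary give
\begin{equation}\label{eq:wedge}
Q=\frac{e^{-\nu^2}}{\pi}\int_0^\theta I(\nu\cos\omega)\,d\omega~,\qquad
F_\nu=2S\varphi(\nu S)\Phi(z)~,\qquad F_\theta=\frac yS\,F_\nu~,
\end{equation}
where $I(z)=\int_0^\infty re^{rz-r^2/2}dr$ and $y=z+\varphi(z)/\Phi(z)$. A
$N(z,1)$ variable conditioned to be positive has mean $y$ and second moment
$1+zy$. Hence
\[
\frac{I'(z)}{I(z)}=\frac{1+zy}{y}\qquad\text{and}\qquad y^2\le1+zy~.
\]

From now on $\nu$ is the maximizer, so that $F_\nu=\nu F$ and $\nu>0$. Put
$\zeta=\nu y$. Then $zy=\zeta C$ and $P'/P=Q_\theta/Q=\zeta/S$.
Differentiating \eqref{eq:wedge} gives
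\[
\frac{Q_{\theta\theta}}{Q}=-\nu^2(1+\zeta C)~,\qquad
\frac{Q_{\theta\nu}}{Q}=-\frac\nu S\bigl(\zeta(1+S^2)-C\bigr)~,\qquad
\frac{Q_{\nu\nu}}{Q}=-(1-\zeta C+2\nu^2)~.
\]
We have $Q_{\nu\nu}<0$ and $P''=Q_{\theta\theta}-Q_{\theta\nu}^2/Q_{\nu\nu}$.
So $P''\le0$ is equivalent to
\[
S^2(1+\zeta C)(1-\zeta C+2\nu^2)-\bigl(\zeta(1+S^2)-C\bigr)^2\ge0~.
\]
Since $\nu^2(1+\zeta C)\ge\zeta^2$, the left-hand side is at least
\[
S^2\bigl(1+\zeta^2(1+S^2)\bigr)-\bigl(\zeta(1+S^2)-C\bigr)^2
=S^2(1+C^2)-(1+S^2)(\zeta-C)^2~.
\]
It therefore suffices to show that $|\zeta-C|\le S/\sqrt2$.

The integrand in \eqref{eq:wedge} is strictly decreasing in $\omega$, so
$0<\zeta/S<1/\theta$. This is the second claim of the lemma. Since
$1/\theta-\cot\theta$ is increasing, it also gives
\[
\zeta-C<S(1/\theta-\cot\theta)\le2S/\pi<S/\sqrt2~.
\]

For the other direction, the logarithmic derivative of
$e^{-\nu^2}I(\nu\cos\omega)$ in $\nu$ is
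$-2\nu+\cos\omega\,(I'/I)(\nu\cos\omega)$. This decreases in $\omega$, because
$I'/I$ is positive and increasing. Its average over $[0,\theta]$, weighted by
the integrand, is $Q_\nu/Q=0$. So it is nonpositive at $\omega=\theta$, which
means that $Q_{\theta\nu}\le0$. Thus $\zeta\ge C/(1+S^2)$, and
$C-\zeta\le S^2/(1+S^2)\le S/2$.
\end{proof}

\end{document}
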